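# Exact Bayesian Learning of Nash Equilibrium in Every Repeated Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Norman (2022) shows that Bayesian players of a repeated game approach an ε-Nash equilibrium if they approximately optimize and learn to predict the resulting play, and he verifies these conditions in coordination games. I show that the conditions can be met in every finite game, with no optimization error, by players who know only their own payoffs. Each player's payoff function determines a full-support prior and a strategy that is an exact best response after every history, for every discount factor. Almost surely, play and forecasts converge to a single exact Nash equilibrium of the stage game, and forecast errors vanish at the best possible rate. Thus the impossibility found by Foster and Young (2001) disappears once a player's prior may depend on his own payoffs. *JEL Classification:* C72; C73; D83.

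**Key Words:** Repeated games; Bayesian learning; exact optimization; uncoupled learning; mixed equilibrium.

## 1 Introduction

A Bayesian player holds a prior over his opponents' strategies, conditions it on what he sees, and maximizes expected utility. Kalai and Lehrer (1993) prove that such players approach Nash equilibrium if actual play is absolutely continuous with respect to each prior. Two impossibility theorems cast doubt on how widely anything like this can hold. Nachbar (1997, 2005) shows that a belief able to learn a rich set of strategies typically has no best response in that set. Foster and Young (2001) perturb the payoffs of matching pennies slightly and privately, and show that exact optimizers whose forecasts depend only on observed actions almost surely fail both to predict and to approach equilibrium.

Norman (2022) answers the first of these by asking that only optimal play be learned. His Theorem 1 says that if strategies are $\varepsilon/2$-optimal in continuation play, and the players learn to predict the path that those strategies generate, then play is eventually close to that of an $\varepsilon$-Nash equilibrium. The value of this theorem depends on where its hypotheses can be met without handing the players an equilibrium in advance. Norman meets them in coordination games, and regards fully mixed equilibria as the outstanding difficulty.

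Theorem 1 below meets them in every finite game, with any number of players and with $\varepsilon=0$. No equilibrium is supplied in advance, because each player's prior and strategy are functions of his own payoffs alone. Play converges almost surely to one exact equilibrium of the stage game, and forecast errors are eventually at most $C/\sqrt t$, where $C$ depends only on the action sets. Propositions 1 and 2 show that the rate cannot be improved, that absolute continuity cannot be added, and that neither the dependence of priors on own payoffs nor the use of mixed best responses can be dropped. Proposition 3 gives a large class of games in which both can be dropped.

The closest earlier result is that of Noguchi (2015). For each $\varepsilon>0$, he constructs payoff-independent priors under which smooth, approximately optimal behavior converges to $\varepsilon$-Nash equilibrium in every game. I allow priors to use own payoffs, and in return remove both approximations. With a common prior over payoffs, Jordan (1991, 1995) obtains convergence of expectations, but actual strategies need not converge (Jordan 1993). Leike, Taylor and Fallenstein (2016) and Wyeth et al. (2025) construct priors with a grain of truth for computable games; when the game is unknown, their convergence results use Thompson sampling rather than exact optimization. Kang (2026) extends Norman's theorem to asymptotically optimal play, assuming a grain of truth and excluding games like matching pennies. There are also rules that use only own payoffs and approach equilibrium without exact Bayesian optimization (Foster and Young 2003; Hart and Mas-Colell 2006; Germano and Lugosi 2007). I know of no earlier rule using only own payoffs that combines exact optimization, correct prediction and convergence in all games.

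Several ingredients are borrowed. That play can communicate payoffs is familiar from Hart and Mansour (2010). Cheng, Sun and Feng (2026) signal through vanishing biases in mixed actions, in known two-by-two games, and my signals use Shannon's random-coding argument. Testing a hypothesis about opponents and restarting on rejection follows Foster and Young (2003) and Conitzer and Sandholm (2007). The new problem is to do all of this while every action taken is exactly optimal under forecasts that become correct.

Section 2 sets out the model, Section 3 the limits to exact learning, and Section 4 the positive results.

**Informal Motivation** Consider the game in Figure 1, where only player 1 knows $\theta\in(0,1)$. In the unique equilibrium, player 1 plays $H$ with probability $1/2$ and player 2 plays $H$ with probability $\theta$.

| | $H$ | $T$ |
|---|---|---|
| $H$ | $1-\theta,\ 0$ | $0,\ 1$ |
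| $T$ | $0,\ 1$ | $\theta,\ 0$ |

*Figure 1: matching pennies with a private parameter*

The player who must play $\theta$ does not know it, but the player who must forecast it does. So let player 1 forecast $\theta$ and player 2 forecast $1/2$. Each is then exactly indifferent. Player 1 can tilt his coin very slightly to transmit the digits of $\theta$, and player 2 can play his current estimate. Both always optimize, and both forecasts come true.

General games raise two difficulties. First, a player does not know which forecast can come true, and he can signal only when he is indifferent. Near a degenerate equilibrium he may lose or regain that ability as the others' play is refined. Second, a patient player who expects his signals to affect future play will generally not be indifferent between them. His forecasts should therefore ignore his own realized actions, so they cannot depend on whether his signals were garbled. The players must recover from misunderstandings regardless.

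## 2 The Model

There are $n\ge2$ players. Player $i$ has a finite action set $\Sigma_i$ with at least two elements, a payoff function $u_i:\Sigma\to[0,1]$, where $\Sigma=\prod_i\Sigma_i$, and a discount factor $\lambda_i\in[0,1)$. Put $m=\sum_i|\Sigma_i|$ and $X=\prod_i\Delta(\Sigma_i)$, and identify each action with the point mass on it. Distances in $X$ use the maximum norm $\|\cdot\|$, while $|\cdot|$ is the Euclidean norm. The set of pure stage-game best replies to $x_{-i}$ is $\mathrm{BR}_i(x_{-i})$.

Actions are publicly observed in periods $t=0,1,\dots$. A path is $z=(z_0,z_1,\dots)$, and $z(t)=(z_0,\dots,z_{t-1})$ is the history before period $t$, which generates the $\sigma$-algebra $\mathscr F_t$. A strategy $f_i$ maps histories into $\Delta(\Sigma_i)$, and $f_i|_h$ is its continuation after $h$. The set of strategy vectors is $F$, and $f\in F$ induces a measure $\mu_f$ on paths. Player $i$ maximizes the expectation of $(1-\lambda_i)\sum_t\lambda_i^tu_i(z_t)$.

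A *belief* $\pi^i$ is a product of probability measures over the opponents' strategies. By Kuhn's theorem it is equivalent to a vector $f^i_{-i}=(f^i_j)_{j\ne i}$ of strategies, which I call $i$'s *forecasting rule*. Write $f^i=(f_i,f^i_{-i})$. A forecasting rule is *interior* if all of its forecasts are completely mixed. It is *passive* if it depends on the history only through the opponents' actions.

Every interior forecasting rule comes from a belief with full support in the product topology. To obtain one, draw $j$'s mixed action at $h$ from a Dirichlet distribution with mean $f^i_j(h)$, independently across $j$ and $h$. No history is visited twice, so the induced probabilities are products of these means.

**Definition 1** *A strategy vector $f$ is* exactly consistent *with the beliefs if $f_i|_h$ is a best response to $f^i_{-i}|_h$ for every player $i$ and every history $h$.*

This implies $\varepsilon$-consistency, in the sense of Nachbar and Norman, for all $\varepsilon\ge0$. As in Norman (2022), measures on paths are compared by
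$$d(\mu,\tilde\mu)=\sum_{l\ge1}2^{-l}\sup_{A\in\mathscr F_l}|\mu(A)-\tilde\mu(A)|.$$

**Definition 2** *Let $g\in F$, and suppose that every history possible under $g$ is possible under $(g_i,f^i_{-i})$. Player $i$* weakly learns to predict *the path of $g$ if, $\mu_g$-almost surely, for every $\eta>0$ the periods with $\|g_{-i}(z(t))-f^i_{-i}(z(t))\|<\eta$ have density one. He* learns to predict *it if, $\mu_g$-almost surely,*
$$d\big(\mu_{g|_{z(t)}},\mu_{(g_i,f^i_{-i})|_{z(t)}}\big)\to0.$$

Norman's *optimizing learnability* requires every player to learn to predict the path of the optimizing vector. If beliefs may depend on the whole game, a Nash equilibrium achieves this trivially. I exclude that solution by the following restriction, in the terminology of Hart and Mas-Colell (2006).

**Definition 3** *Given the action sets, an* uncoupled rule *for player $i$ assigns a belief $\pi^i$ and a strategy $f_i$ to each payoff function $u_i$.*

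## 3 Limits to Exact Learning

This section records what no general possibility theorem can deliver. The game in Figure 1 with myopic players already imposes three limits. Let $e_t$ be the larger of the two players' errors in forecasting the opponent's probability of $H$ in period $t$.

**Proposition 1** *Consider uncoupled rules that are exactly consistent in the games of Figure 1 when $\lambda_1=\lambda_2=0$.*

*i. If player 1's belief does not depend on $\theta$, then for all but countably many $\theta$, $e_t$ is bounded away from zero on every path.*

*ii. For all but countably many $\theta$, $\mu_f$ fails to be absolutely continuous with respect to at least one of $\mu_{f^1}$ and $\mu_{f^2}$.*

*iii. For Lebesgue-almost every $\theta$, $\limsup_t\sqrt t\,e_t\ge1/3$ almost surely.*

Part i is essentially Jordan's (1993) observation, which Foster and Young (2001) extend to forward-looking players.

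The next limit concerns pure strategies. Let $\phi_i=\min_{x_{-i}}\max_{a}u_i(a,x_{-i})$ be $i$'s minmax payoff against independent mixtures. Call a path $z$ *enforceable* if
$$(1-\lambda_i)\sum_{s\ge0}\lambda_i^su_i(z_{t+s})\ \ge\ (1-\lambda_i)u_i(a,z_{-i,t})+\lambda_i\phi_i\tag{1}$$
for all $i$, all $t$ and all $a\ne z_{i,t}$. Minmax threats make such a path the outcome of a Nash equilibrium.

**Proposition 2** *Suppose that a pure strategy vector is exactly consistent with some beliefs, and that every player weakly learns to predict its path. Then the repeated game has an enforceable path.*

Appendix A proves both propositions. Pure exactly consistent vectors always exist, by dynamic programming. So in a game with no enforceable path, such as matching pennies, learning must depend on how the players break ties. Norman's (2022) Proposition 1 and Corollary 1 likewise concern the learnability of pure strategies, and they leave room for the next result.

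## 4 Learning while Optimizing Exactly

Give each player an arbitrary interior, passive forecasting rule $r^i$, called his *benchmark*. An example is the rule of fictitious play obtained from a uniform prior on i.i.d. strategies. The beliefs below retain the benchmark's ability to learn.

**Theorem 1** *Fix the action sets and the benchmarks. There are uncoupled rules, and a constant $C$ depending only on the action sets, such that the following hold for all payoff functions $u_1,\dots,u_n$.*

*i. Every belief has full support, and $f$ is exactly consistent with the beliefs for all discount factors.*

*ii. For $\mu_f$-almost every $z$, there is a Nash equilibrium $x^*$ of the stage game, in undominated strategies, such that for all $i$ and all sufficiently large $t$,*
$$\|f(z(t))-x^*\|\le\frac C{\sqrt t}\qquad\text{and}\qquad\|f^i(z(t))-x^*\|\le\frac C{\sqrt t}.$$

*iii. Every player learns to predict the path of $f$. Almost surely, the play of $f|_{z(t)}$ and of each $f^i|_{z(t)}$ converges in $d$ to that of the subgame-perfect equilibrium that repeats $x^*$.*

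*iv. For any $g\in F$, if player $i$ weakly learns to predict the path of $g$ under $r^i$, then he also does so under $\pi^i$.*

Appendix B contains the proof. Parts i and iii supply the hypotheses and the conclusion of Norman's theorem for all $\varepsilon>0$ at once, with one vector of beliefs and strategies. No genericity is assumed. With the fictitious-play benchmark, part iv adds that the same beliefs weakly learn every i.i.d. strategy vector, which is Nachbar's leading example of a rich set.

In the construction, time is divided into epochs, and in each epoch the players hold a proposed approximate equilibrium. A player who has a point of indifference very near the proposal forecasts that point, and signals a finer description of his best replies. A player who has no such point stays silent. His silence is harmless, because his action is then optimal throughout a ball around the proposal, and the descriptions are so precise that the next proposal stays inside that ball. After a misunderstanding, a dissatisfied player can force a fresh start. Almost surely this happens only finitely often.

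The players share a calendar and a code, and the date from which the bound in part ii holds depends on the game and the path. As elsewhere in this literature, optimality is relative to each player's own belief; there is no common prior over payoffs.

**Learning under arbitrary tie-breaking** A strict, periodic version of the necessary condition in Proposition 2 makes both payoff dependence and prescribed tie-breaking unnecessary.

**Proposition 3** *Fix the action sets. There are full-support beliefs, independent of payoffs and discount factors, with the following property. Suppose that some periodic path satisfies every inequality in (1) strictly, and let $f$ be any exactly consistent vector. Then $\mu_f$ is absolutely continuous with respect to each $\mu_{f^i}$, and almost surely play follows an enforceable periodic path from some date on.*

The hypothesis holds at all discount factors if the stage game has a strict equilibrium. It holds for all sufficiently patient players if some feasible payoff vector strictly exceeds $(\phi_1,\dots,\phi_n)$ in every coordinate: take a cycle whose average payoff does so too.

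**Proof.** A *plan* consists of a periodic path $c$ and, for each $i$, a profile $y^i$ of opponents' mixed actions with rational probabilities. List the plans so that each occurs infinitely often. Trial $k=1,2,\dots$ uses the $k$th plan. In its first phase, which lasts until play departs from $c$, everyone forecasts that his opponents follow $c$. For the next $k$ periods player $i$ forecasts $y^i$, and then trial $k+1$ begins. Mix every period-$t$ forecast with the uniform distribution, giving the latter weight $2^{-t-1}$. This changes continuation payoffs from period $t$ by at most $n2^{-t}$.

Let $c$ satisfy (1) with slack at least $2\gamma>0$, and choose $y^i$ with $\max_au_i(a,y^i)\le\phi_i+\gamma$. Consider a period $t$ in the first phase of a trial $k$ that uses this plan, and note that $t\ge k-1$. Conforming forever yields at least the left side of (1) less $n2^{-t}$. Deviating yields at most the right side plus $\gamma+\lambda_i^k+n2^{-t}$. For large $k$, conforming is therefore the only optimal action, and this trial never ends if it is reached.

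Hence play almost surely remains in the first phase of some trial. There are countably many such paths, so the realized path $z$ almost surely has $\mu_f(\{z\})>0$. The forecasts are interior and the uniform weights are summable, so $\mu_{f^i}(\{z\})>0$ too. This gives absolute continuity, and it gives $\mu_{f^i}(\{z\}\mid z(t))\to1$.

At successive visits to a given point of the final cycle, $i$'s subjective payoff thus tends to the left side of (1). Playing $a$ and then best replying period by period yields at least the right side in the limit. Exact consistency implies (1). ■

## 5 Conclusion

Exact optimization, correct prediction and ignorance of opponents' payoffs are compatible in every finite game, including games whose equilibria are all fully mixed. What must be given up in general is that priors be independent of own payoffs and that ties be broken arbitrarily. The priors constructed here are elaborate, and their benchmarks must be passive. Whether simpler priors suffice, and whether part iv of Theorem 1 extends to benchmarks that react to the player's own actions, are questions that I leave open.

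## Appendix

### A Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $p_t$ and $q_t$ be the probabilities with which players 1 and 2 play $H$ in period $t$. As a function of the history, $q_t$ does not depend on $\theta$.

Suppose that $e_t<\min\{\theta,1-\theta\}$. If either player used a pure action, the other's unique best reply to his forecast would be the best reply to that action. The first player's action would then be suboptimal under his own forecast. So both mix, and their forecasts are exactly $\theta$ and $1/2$. In particular,
$$|p_t-1/2|\le e_t,\qquad|q_t-\theta|\le e_t.\tag{2}$$

Part i follows, because a fixed forecasting rule makes only countably many forecasts.

For part ii, absolute continuity for both players implies $e_t\to0$ almost surely (Blackwell and Dubins 1962). By (2), the event $\{q_t\to\theta\}$ then has $\mu_f$-probability one, and so has positive $\mu_{f^2}$-probability. These events are disjoint, and $\mu_{f^2}$ does not depend on $\theta$. Hence this can occur for only countably many $\theta$.

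For part iii, let $\nu$ be the law of play when player 1 tosses fair coins and player 2 uses $f_2$. Put $G_t(\theta)=\nu(|q_t-\theta|\le t^{-1/2})$, so that $\int G_t\,d\theta\le2t^{-1/2}$. The sum of $t^{4/9}G_t$ over powers of two is integrable. Thus, for almost every $\theta$, $t^{4/9}G_t(\theta)\to0$ along powers of two. Fix such a $\theta$.

Let $L_t$ be the density of $\mu_f$ with respect to $\nu$ on $\mathscr F_t$. Then
$$\mathbb E_\nu[L_{s+1}^2\mid\mathscr F_s]=L_s^2\big(1+4(p_s-1/2)^2\big).$$
For $T\ge1$, let $J_{T,t}$ be the event that $|p_s-1/2|\le1/(3\sqrt s)$ whenever $T\le s<t$. It follows that
$$\mathbb E_\nu[L_t^2\mathbf 1_{J_{T,t}}]\le2^T\prod_{s=T}^{t-1}\Big(1+\frac4{9s}\Big)=O(t^{4/9}).$$
By Cauchy–Schwarz, the $\mu_f$-probability of $J_{T,t}\cap\{|q_t-\theta|\le t^{-1/2}\}$ tends to zero along powers of two. By (2), a path with $\limsup\sqrt t\,e_t<1/3$ belongs to this event for some $T$ and all $t\ge T$. Such paths therefore form a null set. ■

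**Proof of Proposition 2.** Let $z$ be the path. A set of density one contains arbitrarily long intervals. So there are dates $\tau_l$ such that all forecast errors are below $1/l$ in periods $\tau_l,\dots,\tau_l+l$. Pass to a subsequence along which $(z_{\tau_l},z_{\tau_l+1},\dots)$ converges to a path $z^*$.

Fix $i$ and $t$. For each $s$, at the history $z(\tau_l+t)$ player $i$ assigns probability tending to one to the continuation $z^*_t,\dots,z^*_{t+s}$. His subjective payoff therefore tends to the left side of (1) for $z^*$. A stage best reply to any forecast earns at least $\phi_i$. So playing $a$ and best replying thereafter earns at least the right side in the limit. Exact consistency gives (1). ■

### B Proof of Theorem 1

I first reduce exact consistency to a stage-game condition and describe the players' best replies. I then define the messages and the rules, and prove convergence.

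**Lemma 1** *Suppose that $f^i_{-i}$ is passive, and that $f_i(h)$ is supported on $\mathrm{BR}_i(f^i_{-i}(h))$ for every $h$. Then $f_i|_h$ is a best response to $f^i_{-i}|_h$ for every $h$ and every discount factor.*

**Proof.** Under a passive rule, the law of the opponents' future actions does not depend on $i$'s strategy, and so neither does the law of his future forecasts. His expected payoff in any period $t$ is at most the expectation of $\max_au_i(a,f^i_{-i}(z(t)))$. The strategy $f_i$ attains this bound in every period. ■

**Best replies** Define
$$B_i=\{x\in X:\ x_{-i}\text{ is completely mixed and }\operatorname{supp}x_i\subseteq\mathrm{BR}_i(x_{-i})\},$$
$$B_i^+=\{x\in B_i:\ \mathrm{BR}_i(x_{-i})\text{ has at least two elements}\}.$$
Let $E_i$ be the closure of $B_i$. These three sets depend only on $u_i$. Put $E=\bigcap_iE_i$.

**Lemma 2**

*i. The set $E$ is nonempty and consists of Nash equilibria in undominated strategies.*

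*ii. If an open ball $O$ of $X$ meets $B_i$ but not $B_i^+$, then there is an action $a$ such that $E_i\cap O=\{x\in O:x_i=a\}$.*

**Proof.** Every finite game has a perfect equilibrium: a limit $x$ of completely mixed profiles, against all of which each $x_i$ is a best reply (Selten 1975). Such an $x$ lies in $E$. Conversely, let $x^l\in B_i$ converge to $x$. For large $l$ we have $\operatorname{supp}x_i\subseteq\operatorname{supp}x_i^l$, so $x_i$ is a best reply to the completely mixed $x^l_{-i}$. It is therefore undominated, and it is a best reply to $x_{-i}$.

For part ii, write $O=O_i\times O_{-i}$. Let $Y$ be the set of completely mixed points of $O_{-i}$, which is convex and dense in $O_{-i}$. A point of $B_i\cap O$ has a pure $i$th component $a\in O_i$. The set $\{y\in Y:a\in\mathrm{BR}_i(y)\}$ is nonempty and closed in $Y$. At each of its points $a$ is the unique best reply, since otherwise $(a,y)\in B_i^+\cap O$. So the set is also open, and it equals $Y$. Hence $B_i\cap O=\{a\}\times Y$. Now take closures in $O$. ■

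Call player $i$ *flexible* if $B_i^+\ne\emptyset$, and *rigid* otherwise. By the preceding argument with $O=X$, a rigid player has the same unique best reply $a$ to all completely mixed forecasts, and $E_i=\{x:x_i=a\}$.

The first part of the next lemma is a Łojasiewicz inequality with an exponent that is uniform across games.

**Lemma 3** *There are positive integers $D$ and $V$, depending only on the action sets, with the following properties.*

*i. For every $u$ there is a constant $c_u$ such that, for all small $\delta>0$, if $\operatorname{dist}(x,E_i)\le\delta$ for all $i$, then $\operatorname{dist}(x,E)\le c_u\delta^{1/D}$.*

*ii. For every $\delta>0$ and every set $Y\subset X$ of $N\ge2$ points, the set $\{x\in Y:\operatorname{dist}(x,E_i)\le\delta\}$ takes at most $N^V$ values as $u_i$ varies.*

**Proof.** I use the Tarski–Seidenberg theorem: membership of a set defined by a first-order formula over the ordered real field is determined by the signs of finitely many polynomials (Bochnak, Coste and Roy 1998).

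Let $\psi_u(\delta)$ be the maximum of $\operatorname{dist}(x,E)$ over those $x$ within $\delta$ of every $E_i$. By compactness, $\psi_u(\delta)\to0$ as $\delta\to0$. The set $\{(u,\delta,y):\delta>0,\ y=\psi_u(\delta)\}$ has a first-order definition, so it is determined by the signs of a fixed finite list of nonzero polynomials. Let $D$ be the sum of their degrees.

Fix $u$, and let $P(\delta,y)$ be the product of those polynomials in the list that do not vanish identically at this $u$. Then $P(\delta,\psi_u(\delta))=0$ for all $\delta>0$. Otherwise all of the signs would be locally constant, and the graph of $\psi_u$ would contain an open set. After dividing by a power of $\delta$, we may assume that $P(0,\cdot)$ is not the zero polynomial. Its degree is at most $D$, so there are $c,c'>0$ such that, for small $\delta$,
$$c\,\psi_u(\delta)^D\le|P(0,\psi_u(\delta))|=|P(0,\psi_u(\delta))-P(\delta,\psi_u(\delta))|\le c'\delta.$$
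This proves part i.

Similarly, whether $\operatorname{dist}(x,E_i)\le\delta$ is determined by the signs of a fixed list of polynomials in $(u_i,x,\delta)$. The set in part ii is thus determined by the signs of $O(N)$ polynomials in $u_i$ of bounded degree. For $s\ge v\ge2$, any $s$ polynomials of degree at most $b$ in $v$ variables have at most $(50bs/v)^v$ sign patterns (Matoušek 2002, Theorem 6.2.1). Here $b$ and $v$ are fixed, so the count is polynomial in $N$. ■

**Messages** Put $t_k=2^{2^k}$ and $\delta_k=t_k^{-2D}$. *Epoch* $k$ consists of the periods $t_k\le t<t_{k+1}=t_k^2$. Throughout it, $1/t_k<t^{-1/2}$.

Let $X_k$ be the set of profiles whose probabilities are multiples of $\delta_k$. Any point of $X$ can be rounded to a point of $X_k$ within distance $\delta_k$, leaving its pure components unchanged. Player $i$'s *acceptable set* is
$$A_i^k=\{x\in X_k:\operatorname{dist}(x,E_i)\le\delta_k\}.$$
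Let $\mathcal A_i^k$ be the family of all such sets as $u_i$ varies. In epoch $k$, player $i$ has two kinds of message.

- A *shout* is either a member of $\mathcal A_i^{k+1}$ or the symbol "objection".
- A *whisper* is a triple $w=(a,x_i,A)$, where $a\in\Sigma_i$, $x_i$ is the $i$th component of a point of $X_k$, and $A\in\mathcal A_i^{k+1}$. Write $a(w)$ for its first entry.

The grid $X_{k+1}$ has at most $(t_k^{4D}+1)^m$ points. By Lemma 3(ii), there is thus a positive integer $M$, depending only on the action sets, such that there are at most $t_k^M$ messages of each kind. Put
$$\ell_k=M2^k,\qquad K=\sqrt{128(M+1)}.$$
Choose $k_0$ such that $K/\sqrt{t_k}\le1/3$ and $6n\ell_k\le t_k^{3/4}$ for all $k\ge k_0$. Only these epochs are used.

To *shout* with two distinct actions $a,a'$, a player opens the epoch with $\ell_k$ repetitions of the pair $a,a'$. He then plays an $\ell_k$-bit label of his message, using $a$ for 0 and $a'$ for 1. There are enough labels because $2^{\ell_k}=t_k^M$.

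For whispers I use the Azuma–Hoeffding inequality (Hoeffding 1963). If adapted variables satisfy $|\xi_s|\le b_s$ for constants $b_s$, then their sum exceeds the sum of their conditional means by $y>0$ or more with probability at most $\exp(-y^2/(2\sum b_s^2))$.

Group the periods of the epoch into pairs $(2s,2s+1)$, and put $\eta_s=K/\sqrt{2s+1}\le1/3$. Summing over these pairs,
$$W:=\sum_s\eta_s^2\ \ge\ \frac{K^2}2\ln\frac{t_k^2+1}{t_k+1}\ \ge\ \frac{K^2}4\ln t_k=32(M+1)\ln t_k.$$
Fix signs $\sigma_s^w\in\{-1,1\}$ such that
$$\Big|\sum_s\eta_s^2\sigma_s^w\sigma_s^{w'}\Big|\le W/2\qquad\text{whenever }w\ne w'.\tag{3}$$
Such signs exist. Independent fair signs violate (3) for a given pair with probability at most $2e^{-W/8}\le2t_k^{-4(M+1)}$, and there are at most $t_k^{2M}/2$ pairs.

To *whisper* $w$ from a base $p_i\in\Delta(\Sigma_i)$, using $a=a(w)$ and a second action $a'$, a player randomizes independently across periods as follows. If $\sigma^w_s=1$, he plays $(1-\eta_s)p_i+\eta_sa$ in period $2s$ and $(1-\eta_s)p_i+\eta_sa'$ in period $2s+1$. If $\sigma^w_s=-1$, he reverses this order.

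At the end of the epoch, the others *read* his actions by the first of the following rules that applies.

1. If his first $2\ell_k$ actions alternate between two distinct actions, they decode the next $\ell_k$ as a shout. An unused label is read as an objection.
2. If he played one action $a$ throughout, they read "silent at $a$".
3. Otherwise they read the whisper $w'$ with the highest score
$$S(w')=\sum_s\eta_s\sigma_s^{w'}\big(\mathbf 1\{z_{i,2s}=a(w')\}-\mathbf 1\{z_{i,2s+1}=a(w')\}\big),$$
breaking ties in a fixed order.

**Lemma 4** *Whatever its base, a whisper carried out for the whole epoch is misread with probability at most $(m^2+2)/t_k$.*

**Proof.** Take distinct actions $b,b'$. The probability of $b$ in period $2s$ and that of $b'$ in period $2s+1$ sum to at most $1+\eta_s\le4/3$. Their product is therefore below $1/2$. So rule 1 applies with probability at most $m^22^{-\ell_k}\le m^2/t_k$.

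If $w$ is sent, the base cancels from each term of the expected score:
$$\mathbb E\,S(w')=\big(\mathbf 1\{a(w')=a\}-\mathbf 1\{a(w')=a'\}\big)\sum_s\eta_s^2\sigma_s^w\sigma_s^{w'}.$$
This equals $W$ for $w'=w$, and by (3) it is at most $W/2$ otherwise. The probability that some score differs from its mean by $W/4$ or more is at most $2t_k^Me^{-W/32}\le2/t_k$. Outside that event, $S(w)>3W/4>S(w')$ for all $w'\ne w$. Rule 2 then cannot apply, since a constant sequence has all scores zero. ■

**The rules** To *revert* is to forecast by $r^i$ and play a pure best reply to that forecast. Each player reverts before epoch $k_0$.

At the start of epoch $k\ge k_0$, player $i$ has a private *state*. It is either a *proposal* $x\in A_i^k$, or *confer*, or *object*. The initial state is *confer*. Every choice left open below is fixed in advance as a function of $u_i$, $k$ and the state.

*(a) The state is a proposal $x$.* Let $O$ be the open ball of radius $1/t_k$ around $x$. It meets $B_i$, since $\delta_k<1/t_k$. The player chooses $p\in O\cap B_i$, taking $p\in B_i^+$ if possible, and forecasts $p_{-i}$.

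If $p\in B_i^+$, he chooses distinct $a,a'\in\mathrm{BR}_i(p_{-i})$ and whispers $(a,x_i,A_i^{k+1})$ from the base $p_i$. Otherwise $p_i$ is pure; he plays it, and is silent at $p_i$.

At the start of each period $t$ of the epoch, he compares his forecast with the benchmark by computing
$$R_t=\sum_{s=t_k}^{t-1}\sum_{j\ne i}\Big(|z_{j,s}-p_j|^2-|z_{j,s}-r^i_j(z(s))|^2\Big).$$
The first time that $R_t>t^{3/4}$, his *test fails*, and he reverts for the rest of the epoch. Each period changes $R_t$ by at most $2n$, so the test cannot fail in the first $2\ell_k$ periods.

*(b) The state is confer or object.* A flexible player chooses $p\in B_i^+$ and forecasts $p_{-i}$ for $3\ell_k$ periods. Using two best replies, he shouts $A_i^{k+1}$ if his state is *confer*, and an objection if it is *object*. He then reverts. A rigid player reverts throughout, and is silent at his one action.

*(c) The next state.* At the end of the epoch, the player forms a list of reports. It contains his reading of each opponent's actions and, for himself, the report that he *intended* at the start of the epoch. If the list contains an objection, his next state is *confer*.

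Otherwise, call $y\in X_{k+1}$ a *candidate* if it lies in every reported set, and $y_j=a$ whenever $j$ is reported silent at $a$. Let $q_j$ be the mixed action in $j$'s whisper, or the action at which $j$ is silent. Among the candidates, select one that minimizes the largest value of $\|y_j-q_j\|$ over those $j$ not reported to shout. This value is zero if there is no such $j$. Ties are broken by a fixed ordering of $X_{k+1}$, common to all players.

The player adopts the selected candidate as his next proposal if it exists, it lies in $A_i^{k+1}$, and either he is rigid or he has not failed a test in this epoch. Otherwise his next state is *object*.

These rules are uncoupled and are defined after every history.

**Convergence** Call an epoch *settled* if all players hold the same proposal in it. For the analysis, let each whisperer draw at the start of the epoch all the actions that he would take if his test never failed. Call these his *planned* actions. Drawing them in advance does not alter the law of play.

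A *mishap* occurs in an epoch if some whisperer's planned actions would be misread, or if the epoch is settled and some test fails.

**Lemma 5** *Almost surely there are only finitely many mishaps.*

**Proof.** Condition on the history at the start of epoch $k$. By Lemma 4, the first kind of mishap has probability at most $n(m^2+2)/t_k$.

Suppose that the epoch is settled. Actual and planned play agree until the first failure, so it suffices to run the tests on planned play. Let $p$ be the point chosen by player $i$, and let $y_{j,s}$ be $j$'s planned mixed action in period $s$. Every player's chosen point is within $1/t_k$ of the common proposal, so $\|y_{j,s}-p_j\|\le(K+2)/\sqrt s$. The conditional mean of the period-$s$ increment of $R$ is
$$\sum_{j\ne i}\Big(|y_{j,s}-p_j|^2-|y_{j,s}-r^i_j(z(s))|^2\Big)\le\frac{m(K+2)^2}s.$$
Up to period $t$ these means sum to at most $m(K+2)^2\ln t$, which is at most $t^{3/4}/2$ when $k$ is large. The Azuma–Hoeffding inequality then gives
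$$\Pr(R_t>t^{3/4})\le\exp\big(-\sqrt t/(32n^2)\big).$$
The bounds have a finite sum over all players, periods and epochs. Apply the Borel–Cantelli lemma. ■

**Lemma 6** *Almost surely every sufficiently late epoch is settled, and the common proposals satisfy $\|x^{k+1}-x^k\|<1/t_k$.*

**Proof.** Fix a realization with finitely many mishaps. Choose $k_1\ge k_0$ such that, for all $k\ge k_1$, there is no mishap, Lemma 3(i) applies to $\delta_k$, and
$$2c_ut_k^{-2}+\delta_{k+1}<1/t_k.\tag{4}$$

No test fails during the opening $2\ell_k$ periods of an epoch. So in these epochs a player is read as shouting exactly when he shouts, and his shout is read correctly. A rigid player always plays his one action, and is also read correctly. If no flexible player fails a test, then every report is read as intended, and all lists coincide.

*Step 1: some epoch after $k_1$ is settled.* Suppose first that a flexible player is in state *object* in some epoch $k\ge k_1$. Every list then contains an objection, so everyone confers in epoch $k+1$. In that epoch no tests are run, each flexible $i$ reports $A_i^{k+2}$, and each rigid player is silent. The rounding to $X_{k+2}$ of any point of $E$ is a candidate. Every candidate is acceptable to each flexible player by definition, and to each rigid player $j$ because it lies in $E_j$. So epoch $k+2$ is settled.

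Suppose instead that no flexible player is ever in state *object* from $k_1$ on. Then no list in epoch $k_1$ contains an objection. Since no flexible player moves to *object*, none fails a test, and the lists coincide. For the same reason, the selected candidate exists and is acceptable to all flexible players. (If all players are rigid, the pure profile that they play is the candidate.) It is acceptable to rigid players as before. So epoch $k_1+1$ is settled.

*Step 2: a settled epoch $k\ge k_1$ is followed by another.* Let $x$ be the common proposal, and let $O$ be the open ball of radius $1/t_k$ around it. No one shouts, no test fails, and the lists coincide. If $j$ is silent, then $O$ meets $B_j$ but not $B_j^+$. Lemma 2(ii) gives
$$E_j\cap O=\{y\in O:y_j=q_j\}.\tag{5}$$

Since $x\in A_i^k$ for all $i$, Lemma 3(i) gives $e\in E$ with $\|e-x\|\le c_ut_k^{-2}$. By (4), $e\in O$, so $e_j=q_j$ for every silent $j$. For every whisperer, $q_j=x_j$. Hence both $\|q-e\|$ and $\|q-x\|$ are at most $c_ut_k^{-2}$.

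The rounding of $e$ to $X_{k+1}$ is a candidate, and it lies within $c_ut_k^{-2}+\delta_{k+1}$ of $q$. The selected candidate $x'$ is at least as close to $q$. Therefore
$$\|x'-x\|\le2c_ut_k^{-2}+\delta_{k+1}<1/t_k.$$
Thus $x'\in O$, and (5) shows that $x'\in E_j$ for every silent $j$. As a candidate, $x'$ is also acceptable to every whisperer. All players adopt it. ■

**Proof of Theorem 1.** *Part i.* Every forecast is completely mixed, so the forecasting rules come from full-support beliefs. A player's test and his reading of the others depend only on $u_i$, his state and their actions, because $r^i$ is passive. His intended report depends only on $u_i$, the epoch and his state. By induction, his states and forecasts never depend on his own realized actions. His forecasting rule is therefore passive. Every action that he uses is a best reply to his current forecast, so Lemma 1 applies.

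*Part ii.* By Lemma 6, the proposals converge almost surely to some $x^*$, and for large $k$,
$$\|x^k-x^*\|\le\sum_{l\ge k}1/t_l\le2/t_k.$$
Since $\operatorname{dist}(x^k,E_i)\le\delta_k$ for all $i$, we have $x^*\in E$, and Lemma 2(i) applies. No test fails in a late epoch $k$. In any period $t$ of such an epoch, forecasts and bases are within $3/t_k<3/\sqrt t$ of the corresponding components of $x^*$. A whisper moves the base by at most $K/\sqrt t$. Take $C=K+3$.

*Part iii.* Interior forecasts give positive probability to every history possible under $f$. Put
$$Y_t=\sup_{s\ge t}\max_i\max\big\{\|f(z(s))-f(z(t))\|,\ \|f^i(z(s))-f(z(t))\|\big\}.$$
By part ii, $Y_t\to0$ almost surely. For each $T$, martingale convergence gives $\limsup_t\mathbb E[Y_t\mid\mathscr F_t]\le\sup_{s\ge T}Y_s$ almost surely. Hence $\mathbb E[Y_t\mid\mathscr F_t]\to0$ almost surely.

Let $g$ be either $f^i|_{z(t)}$ or the constant repetition of $f(z(t))$. Couple the plays of $f|_{z(t)}$ and $g$, using a maximal coupling in each period while their histories agree. They separate within $l$ periods with probability at most $lm\,\mathbb E[Y_t\mid\mathscr F_t]$. It follows that
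$$d(\mu_{f|_{z(t)}},\mu_g)\le2m\,\mathbb E[Y_t\mid\mathscr F_t]\to0.$$
Together with $f(z(t))\to x^*$, this proves part iii.

*Part iv.* On any path, consider
$$\sum_{s<t}\sum_{j\ne i}\Big(|z_{j,s}-f^i_j(z(s))|^2-|z_{j,s}-r^i_j(z(s))|^2\Big).\tag{6}$$
Periods of reversion contribute zero. An epoch with a proposal contributes at most $t^{3/4}+2n$, by the test. Any other epoch contributes at most $6n\ell_k\le t^{3/4}$. Only $O(\log\log t)$ epochs have begun by period $t$, so (6) is bounded above by $o(t)$.

Under $\mu_g$, the conditional mean of each term in (6) is obtained by replacing $z_{j,s}$ with $g_j(z(s))$. The strong law for bounded martingale differences therefore gives, $\mu_g$-almost surely,
$$\frac1t\sum_{s<t}\sum_{j\ne i}|g_j(z(s))-f^i_j(z(s))|^2\ \le\ \frac1t\sum_{s<t}\sum_{j\ne i}|g_j(z(s))-r^i_j(z(s))|^2+o(1).$$
For an interior forecasting rule, weak learning is equivalent to the almost-sure vanishing of this mean squared error. Part iv follows. ■
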